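# Query Complexity of Common Equilibrium Problems with Many Lipschitz Bifunctions: the Minty Condition versus Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract** Parallel methods for the common equilibrium problem consult all $N$ bifunctions in every iteration. We ask whether this is necessary. The bifunctions satisfy a Lipschitz-type condition, and $\kappa$, assumed large, is the ratio of an initial distance bound to the required residual. If only a common Minty solution is assumed, we show that the randomized query complexity is $\Theta(N\kappa^2)$ in infinite dimensional Hilbert spaces, and $\Theta(Nd\ln\kappa)$ in $\mathbb R^d$ when $\kappa\ge d$. For monotone bifunctions we give a sampling algorithm that needs $O(N\kappa^{2/3})$ queries when $N\ge\kappa^5$. In infinite dimensions this is optimal, and no deterministic method attains it. In $\mathbb R^d$ the algorithm needs $(d+2+o(1))N$ queries as $N\to\infty$, for every fixed accuracy.

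**MSC:** 90C33; 47J25; 68Q25

**Keywords:** common equilibrium problems; Minty solution; parallel algorithm; query complexity; randomized algorithm

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $f_1,\dots,f_N:C\times C\to\mathbb R$ vanish on the diagonal. The common equilibrium problem (see [1] for $N=1$) asks for $p\in C$ with
$$f_i(p,y)\ge0\quad\text{for all }y\in C,\ i=1,\dots,N.\tag{1.1}$$
Its Minty counterpart asks for $p\in C$ with
$$f_i(y,p)\le0\quad\text{for all }y\in C,\ i=1,\dots,N.\tag{1.2}$$
We write $CS_M$ for the solution set of (1.2). For monotone bifunctions, (1.1) implies (1.2).

In 2016, Dinh and Kim [2] treated one bifunction with no monotonicity, assuming instead that a Minty solution exists. In 2018, Iyiola et al. [3] added an inertial step. In 2021, Kankam et al. [4] extended this approach to $N$ bifunctions with $CS_M\neq\emptyset$. In outline, their method is as follows.

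**Algorithm 1.1.**

**Step 1:** Extrapolate: $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2:** For every $i$ compute $y_i(w_n)$, where
$$y_i(x):=\operatorname{argmin}\{f_i(x,y)+\tfrac\rho2\|y-x\|^2:y\in C\}.\tag{1.3}$$

**Step 3:** For every $i$ obtain a half-space from an Armijo linesearch.

**Step 4:** Intersect $C_n$ with these $N$ half-spaces to get $C_{n+1}$, and put $x_{n+1}=P_{C_{n+1}}w_n$.

Each iteration is a *sweep* through all the bifunctions, as it is in the earlier parallel methods [5, 6] for monotone and pseudomonotone problems. When $N$ is large, it is natural to ask whether most sweeps can be replaced by a look at a few bifunctions.

To make the question precise, put $r_i(x)=\|x-y_i(x)\|$, the quantity in the stopping test of [4]. Call $x\in C$ an *$\varepsilon$-solution* if $r_i(x)\le\varepsilon$ for **every** $i$. A *query* $(i,x)$ returns the function $f_i(x,\cdot)$. We assume the Lipschitz-type condition (B2) below, and that $CS_M$ has a point within distance $R$ of the starting point. For large $\kappa=R/\varepsilon$, we prove that the best randomized method needs the following number of queries.

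| | only $CS_M\ne\emptyset$ (all $N$) | monotone bifunctions |
|---|---|---|
| $\dim H=\infty$ | $\Theta(N\kappa^2)$ | $\Theta(N\kappa^{2/3})$ if $N\ge\kappa^5$ |
| $H=\mathbb R^d$ | $\Theta(Nd\ln\kappa)$ if $\kappa\ge d$ | $O(Nd)$ if $N\ge(d\ln\kappa)^3$ |

The last entry is tight when $d\ge120$ and $\kappa\ge6^d$. Thus, under the Minty hypothesis of [4], sampling saves at most a constant factor over sweeping in every iteration. For a large monotone family, almost all sweeps can be avoided.

The closest earlier results concern convex optimization. Carmon et al. [7] and Asi et al. [8] minimize a maximum of $N$ Lipschitz convex functions to relative accuracy $1/\kappa$ with $N\kappa^{2/3}+\kappa^2$ queries, up to logarithmic factors, and [7] proves an $\Omega(N\kappa^{2/3})$ lower bound. These methods use function values and acceleration, and so rely on a convex objective, which a monotone bifunction need not have. We obtain the exponent $2/3$ from projections and one final average. Our leading term has no logarithm, although our lower-order term is larger than theirs.

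In fixed dimension, Clarkson [9] solves linear programs with $O(d)$ expected passes through the constraints, and we borrow his reweighting idea. Variance reduction methods such as [10] solve the variational inequality for the average of $N$ operators, which is a different task from making each residual small. For one variational inequality with a Minty solution, Anagnostides et al. [11] obtained complexity polynomial in $d$ and $\ln\kappa$ by combining extragradient cuts with the ellipsoid method. The upper bounds in the left column follow from such known ideas. What is new there is that the factor $N$ cannot be reduced.

## 2. Preliminaries and Lemmas

The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, the map $I-P_D$ is monotone and nonexpansive, and
$$\|q-P_Dx\|^2\le\|q-x\|^2-\|P_Dx-x\|^2,\quad\forall q\in D.\tag{2.1}$$
We also use three classical results.

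- *Helly's theorem.* Finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do.
- *Grünbaum's inequality* [12]. A half-space whose boundary contains the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.
- *Hoeffding's inequality.* If $\sigma$ is uniform on $\{\pm1\}^n$ and $x\in[-1,1]^n$, then $\mathbb P(|\langle\sigma,x\rangle|>an)\le2e^{-na^2/2}$ for $a>0$.

We consider the following assumptions on a bifunction $f$ with $f(x,x)=0$.

(B1) $f(x,\cdot)$ is convex and lower semicontinuous on $C$ for every $x\in C$;

(B2) $|f(x,y)-f(x,y')-f(x',y)+f(x',y')|\le L\|x-x'\|\|y-y'\|$ on $C$;

(B3) $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$ on $C$.

For example, $f(x,y)=\langle F(x),y-x\rangle+g(y)-g(x)$ satisfies (B1) and (B2) if $F$ is $L$-Lipschitz and $g$ is convex and lower semicontinuous. It satisfies (B3) if $F$ is monotone.

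Throughout the paper, all $f_i$ satisfy (B1) and (B2), $\rho=2L$, $x_0\in C$, and there is $p\in CS_M$ with $\|p-x_0\|\le R$. We assume $\kappa=R/\varepsilon\ge2$ and write $[t]_+=\max\{t,0\}$.

**Definition 2.1.** Let $Q_M$ be the least $Q$ such that, for all $C$ and $x_0$, some randomized algorithm makes at most $Q$ queries and returns an $\varepsilon$-solution of every such instance with probability at least $1/2$. Define $Q_{\rm mon}$ in the same way for instances that also satisfy (B3). The algorithm knows $C,x_0,N,L,R,\varepsilon$, and only queries are counted. By scaling, both numbers depend only on $H$, $N$ and $\kappa$.

If $z$ minimizes $f(a,\cdot)+\frac\rho2\|\cdot-x\|^2$ over $C$, then
$$f(a,q)-f(a,z)\ge\rho\langle x-z,q-z\rangle,\quad\forall q\in C.\tag{2.2}$$
Moreover, (B2) gives
$$f(y,z)\ge f(x,z)-f(x,y)-L\|x-y\|\|y-z\|.\tag{2.3}$$
The second part of the next lemma is the usual extragradient estimate, cf. [13].

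**Lemma 2.2.** The following hold.

1. The function $r_i$ is $\frac52$-Lipschitz on $C$.
2. Let $x\in C$, let $z$ minimize $f_i(y_i(x),\cdot)+\frac\rho2\|\cdot-x\|^2$ over $C$, and put
$$B_i(x)=\{q\in C:\|z-q\|^2\le\|x-q\|^2-\tfrac34r_i(x)^2\}.$$
Then $B_i(x)$ is closed and convex, contains $CS_M$, and has distance at least $r_i(x)/2$ from $x$.

*Proof.* Let $y=y_i(x)$ and $y'=y_i(x')$. Adding the two corresponding instances of (2.2) and using (B2), we get
$$\rho\big(\|y-y'\|^2-\langle x-x',y-y'\rangle\big)\le L\|x-x'\|\|y-y'\|.$$
Hence $\|y-y'\|\le\frac32\|x-x'\|$, which proves part 1.

For $q\in CS_M$, (2.2) and (2.3) give
$$\rho\langle x-z,q-z\rangle\le-f_i(y,z)\le-\rho\langle x-y,z-y\rangle+L\|x-y\|\|y-z\|.$$
Expanding the inner products, we obtain
$$\|z-q\|^2\le\|x-q\|^2-\|x-y\|^2-\|y-z\|^2+\|x-y\|\|y-z\|\le\|x-q\|^2-\tfrac34\|x-y\|^2.$$
Finally, the inequality defining $B_i(x)$ is affine in $q$ and implies $\|x-q\|\ge r_i(x)/2$. ∎

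Monotonicity enters our upper bound only through the following lemma.

**Lemma 2.3.** Let $f_i$ satisfy (B3) and let $0<\delta\le R$. Suppose finitely many points $a_k\in C$ satisfy $\|a_k-x_0\|\le2R$ and $r_i(a_k)\le\delta$. Then $r_i\le10\sqrt{\delta R}$ on their convex hull.

*Proof.* Let $a=\sum\lambda_ka_k$ be a convex combination. Put $u_k=y_i(a_k)$, $u=\sum\lambda_ku_k$, $z=y_i(u)$ and $r=\|u-z\|$. By (B3), (2.3) and (2.2),
$$f_i(z,u_k)\le-f_i(u_k,z)\le3L\delta\|u_k-z\|\le3L\delta(6R+r).$$
By (B1), the same bound holds for $f_i(z,u)$. On the other hand, (2.2) gives $f_i(u,z)\le-2Lr^2$, so (2.3) gives $f_i(z,u)\ge Lr^2$. Thus $r^2\le3\delta(6R+r)$, and $r\le3\delta+\sqrt{18\delta R}$. Since $\|a-u\|\le\delta$, Lemma 2.2 yields $r_i(a)\le r+\frac52\delta\le10\sqrt{\delta R}$. ∎

We next recall two standard ways of using the sets $B_i(x)$. Fix $\delta\in(0,R]$. Each rule maintains a set $D$ and a *current point* $x\in C$. A *cut* may be made with any index $i$ such that $r_i(x)>\delta$. Once $r_i(x)$ is known, the cut costs one more query.

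**Rule P** (shrinking projection [14]). Initially $D=C$. The current point is $x=P_Dx_0$. A cut replaces $D$ by $D\cap B_i(x)$.

**Rule G** (centre of gravity, for $H=\mathbb R^d$). Initially $D$ is the closed ball of radius $R+\delta/2$ about $x_0$. The current point is $x=P_Cc$, where $c$ is the centroid of $D$. A cut replaces $D$ by $\{q\in D:\langle u,q-c\rangle\le0\}$, where $u=c-P_{B_i(x)}c$.

**Lemma 2.4.** All current points lie within $2R$ of $x_0$, and the number of cuts is at most
$$h=4R^2/\delta^2\ \text{ under Rule P},\qquad h=3d\ln(1+2R/\delta)\ \text{ under Rule G}.\tag{2.4}$$
Under Rule P, a current point $x$ and any later current point $x'$ satisfy
$$\|x'-x\|^2\le\|x'-x_0\|^2-\|x-x_0\|^2,\qquad\|x'-x_0\|\le R.\tag{2.5}$$

*Proof.* Under Rule P the sets $D$ decrease and contain $p$, so (2.1) gives (2.5). By Lemma 2.2, each cut increases $\|x-x_0\|^2$ by at least $\delta^2/4$.

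Under Rule G we have $\|x-x_0\|\le\|c-x_0\|\le2R$. For $q\in B_i(x)\subset C$ we have $\|c-q\|\ge\|x-q\|>\delta/2$, so $\|u\|>\delta/2$. Since $\langle u,p-c\rangle\le-\|u\|^2$, the ball of radius $\delta/2$ about $p$ stays in $D$. By Grünbaum's inequality, each cut multiplies the volume of $D$ by at most $1-1/e<e^{-1/3}$. ∎

Taking $\delta=\varepsilon$ and sweeping at every current point, we obtain
$$Q_M\le(N+1)(4\kappa^2+1),\qquad\text{and in }\mathbb R^d,\quad Q_M\le(N+1)\big(3d\ln(1+2\kappa)+1\big).\tag{2.6}$$

## 3. Main results

We first present the method for monotone bifunctions, and then prove the lower bounds.

**Algorithm 3.1.**

**Step 1:** Choose Rule P or Rule G, an integer $m\ge1$, and $\beta\in(0,\frac12]$. Put $\delta=R/(400\kappa^2)$ and take $h$ from (2.4). Under Rule P, put
$$n=\lceil(5m\kappa)^{2/3}\rceil,\qquad T=2n(m+1).$$
Under Rule G, put $T=m(d+1)+1$. Set
$$b=(3N)^{1/(m+1)},\qquad s=\Big\lceil bT\ln\frac{h+T}{\beta}\Big\rceil,\qquad\mu_1=\dots=\mu_N=1,\qquad k=0.$$

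**Step 2 (test):** Let $x$ be the current point. Draw $s$ independent indices with probabilities proportional to the weights $\mu_i$, and compute their residuals at $x$. If one of them exceeds $\delta$, make a cut with one such index and repeat Step 2.

**Step 3 (sweep):** Set $k\leftarrow k+1$ and $a_k=x$. Compute all $r_i(a_k)$, and multiply $\mu_i$ by $b$ whenever $r_i(a_k)>\delta$. If $k<T$, go to Step 2.

**Step 4:** Under Rule P, divide $a_1,\dots,a_T$ into $2n$ consecutive blocks of $m+1$ points. Select the $n$ blocks of smallest diameter and return the average $\bar a$ of their first points. Under Rule G, return a point $\bar a$ common to all the sets
$$K_J=\operatorname{conv}\{a_k:k\notin J\},\qquad J\subset\{1,\dots,T\},\ |J|\le m.$$

**Remark 3.2.** None of the points $a_k$ has to be an $\varepsilon$-solution. The weights only ensure that each bifunction rejects at most $m$ of them. Step 4 then finds one point that is close, for every $i$, to the convex hull of the points accepted by $f_i$.

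**Lemma 3.3.** Under Rule G the sets $K_J$ have a common point. Under Rule P,
$$\operatorname{dist}(\bar a,K_J)\le mR\,n^{-3/2}\le\varepsilon/5\qquad\text{whenever }|J|\le m.$$

*Proof.* Under Rule G, any $d+1$ of the sets $J$ cover at most $T-1$ indices. The corresponding sets $K_J$ therefore share some $a_k$, and Helly's theorem applies.

Under Rule P, (2.5) bounds the squared diameter of a block by the increase of $\|a_k-x_0\|^2$ across that block. Hence the $2n$ squared diameters sum to at most $R^2$, and every selected block has diameter at most $R/\sqrt n$.

Each block contains an index outside $J$. In the average defining $\bar a$, replace every point whose index lies in $J$ by a point of the same block whose index does not. The new average belongs to $K_J$. At most $m$ terms have changed, and each change moves the average by at most $R\,n^{-3/2}$. ∎

**Theorem 3.4.** Let all $f_i$ satisfy (B1)–(B3), and let $CS_M$ have a point within $R$ of $x_0$. Then Algorithm 3.1 makes at most $NT+(h+T)(s+1)$ queries and returns an $\varepsilon$-solution with probability at least $1-\beta$. In particular, for fixed $\beta$:

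1. with Rule P and $m=5$, it makes $O(N\kappa^{2/3})$ queries if $N\ge\kappa^5$;
2. in $\mathbb R^d$, with Rule G and $m=1$, it makes at most
$$(d+2)N+O\big(\sqrt N\,d\Lambda\ln(2+\Lambda)\big)$$
queries, where $\Lambda=d\ln\kappa$. This is $O(Nd)$ if $N\ge\Lambda^3$.

*Proof.* **Step (i): the number of queries.** Every test ends in a cut or a sweep. By Lemma 2.4 there are at most $h+T$ tests. Each costs at most $s+1$ queries including its cut, and the sweeps cost $NT$.

In case 1 we have $T=O(\kappa^{2/3})$ and $h=O(\kappa^4)$. The tests cost $O(TN^{1/6}\kappa^4\ln\kappa)$, which is $O(NT)$ because $N^{5/6}\ge\kappa^{25/6}$. In case 2 we have $T=d+2$, $h+T=O(\Lambda)$ and $b=\sqrt{3N}$, which gives the stated bound.

**Step (ii): each bifunction rejects at most $m$ points.** Call a test *misleading* if it ends in a sweep although the indices with $r_i(x)>\delta$ carry more than the fraction $1/(bT)$ of the total weight. Conditionally on the past, a test is misleading with probability at most $e^{-s/(bT)}\le\beta/(h+T)$. So with probability at least $1-\beta$ no test is misleading.

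In that event, each sweep multiplies the total weight by at most $1+1/T$. The final total weight is then less than $3N=b^{m+1}$. Put $J_i=\{k:r_i(a_k)>\delta\}$. The final value of $\mu_i$ is $b^{|J_i|}$, so $|J_i|\le m$ for every $i$.

**Step (iii): the output is an $\varepsilon$-solution.** Fix $i$. By Lemma 2.3, $r_i\le10\sqrt{\delta R}=\varepsilon/2$ on $K_{J_i}$. Lemmas 2.2 and 3.3 now give
$$r_i(\bar a)\le\frac\varepsilon2+\frac52\cdot\frac\varepsilon5=\varepsilon.\qquad∎$$

For the lower bounds we take $C=H$, $x_0=0$, $L=1$ and
$$f_i(x,y)=\langle F_i(x),y-x\rangle.\tag{3.1}$$
A query then returns $F_i(x)$, and $r_i(x)=\|F_i(x)\|/2$. Operators defined on a finite dimensional subspace are extended to $H$ by composing with the orthogonal projection onto it. The resulting bifunctions also satisfy the convexity and weak continuity assumptions of [4].

As in [7], we build a chain of $T$ links and give each link to a random bifunction. Link $t$ consists of a *secret* $\sigma_t$ and an *owner* $\omega_t\in\{1,\dots,N\}$. The secrets are independent and take finitely many values. The owners are independent of the secrets. They are either independent and uniform or, when $N\ge2T$, a uniformly random list of distinct indices.

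**Lemma 3.5.** For $0\le k\le T$, let $F^k=(F_1^k,\dots,F_N^k)$ be operators determined by the first $k$ links. For $x\in H$ and $1\le t\le T$, let $E_t(x)$ be an event determined by $\sigma_1,\dots,\sigma_t$. Suppose that:

(a) $F_i^t(x)=F_i^{t-1}(x)$ unless $\omega_t=i$ and $E_t(x)$ holds;

(b) $\mathbb P(E_t(x)\mid\sigma_1,\dots,\sigma_k)\le2^{k+1-t}$ for all $x$ and $0\le k<t$;

(c) $E_T(x)$ holds whenever $x$ is an $\varepsilon$-solution for $F^T$.

If an algorithm with at most $Q$ queries finds an $\varepsilon$-solution for $F^T$ with probability at least $1/2$, then $Q\ge N(T/30-2)$.

*Proof.* By fixing its random choices, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $Q$ queries whatever the answers, and then queries all $N$ operators at its output. Put $Q'=Q+N$.

Say that a query $(i,x)$ *hits* link $t$ if $\omega_t=i$ and $E_t(x)$ holds. Given the first $k<t$ links, the event $\omega_t=i$ has probability at most $2/N$. By (b), a fixed query therefore hits link $t$ with conditional probability at most
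$$(4/N)\,2^{-(t-k)}.\tag{3.2}$$

Let $n_1<\dots<n_j$ be the times at which the largest index of a link hit so far increases. Let $k_1<\dots<k_j$ be its new values, and put $k_0=0$. By (c), success implies $k_j=T$. By (a), all answers before time $n_l$ agree with those of $F^{k_{l-1}}$. Hence, for each $l\le j$, the following event occurs:

$A_l$: the $n_l$-th query of the algorithm, *when run on $F^{k_{l-1}}$*, hits link $k_l$.

Now regard the numbers $n_l$ and $k_l$ as fixed, with $k_j=T$. The query in $A_l$ is determined by the first $k_{l-1}$ links, and $A_l$ is determined by the first $k_l$ links. Successive conditioning and (3.2) give
$$\mathbb P(A_1\cap\dots\cap A_j)\le(4/N)^j2^{-T}.$$
Since $\binom Tj\le3^j(4/3)^T$, the probability of success is at most
$$\sum_j\binom{Q'}j\binom Tj\Big(\frac4N\Big)^j2^{-T}\le\Big(\frac23\Big)^Te^{12Q'/N}.$$
If this is at least $1/2$, then $12(Q/N+1)\ge T\ln\frac32-\ln2$, and the claim follows. ∎

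The next construction reveals a Minty solution one digit at a time, in the spirit of [15]. The norm cut-off that controls the Lipschitz constant is adapted from [16].

**Theorem 3.6.** Let $d,\ell$ be positive integers with $d\le\dim H$ and $\kappa>40\,\ell\,4^\ell\sqrt d$. Then, for every $N\ge1$,
$$Q_M\ge N(d\ell/30-2).$$

*Proof.* **Step (i): the construction.** Let $T=d\ell$, and write $t=(l-1)d+j$ with $1\le l\le\ell$ and $j=j(t)\in\{1,\dots,d\}$. Take uniform signs $\sigma_t=\sigma_{l,j}$ and independent uniform owners. For $x\in\mathbb R^d$ put
$$p_j=\sum_{l=1}^\ell\sigma_{l,j}4^{-l},\qquad c_t(x)=\sigma_t\Big(x_j-\sum_{l'<l}\sigma_{l',j}4^{-l'}\Big),\qquad\gamma=\frac{4^{-\ell}}3.$$
Then $\|p\|\le R:=\sqrt d/3$ and $c_t(p)\ge2\gamma$. Define the following functions of $x$:
$$\alpha_t=\min\{\gamma,[2\gamma-c_t]_+\},\qquad\nu_t=\Big(\sum_{s<t,\ \omega_s=\omega_t}\alpha_s^2\Big)^{1/2},$$
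$$g_t=\big[\min\{\gamma,c_1,\dots,c_{t-1}\}-\nu_t\big]_+,\qquad\varphi_t=\frac{\alpha_tg_t}\gamma.$$
With $e_1,\dots,e_d$ the standard basis, let
$$F_i^k(x)=-\frac1{5\ell}\sum_{t\le k,\ \omega_t=i}\varphi_t(x)\,\sigma_te_{j(t)}.\tag{3.3}$$
If $\varphi_t(x)>0$, then $c_t(x)<c_t(p)$, so $-\sigma_t$ is the sign of $x_j-p_j$. Consequently the terms of (3.3) never cancel, and $\langle F_i^k(x),x-p\rangle\ge0$ for all $x$. Thus $p\in CS_M$.

**Step (ii): the operators are 1-Lipschitz.** Fix $i,x,x'$ and put $\Delta=\|x-x'\|$. In this step all vectors and sums are indexed by the links owned by $i$.

Each coordinate occurs in at most $\ell$ links, so the vector $(\alpha_t)$ is $\sqrt\ell$-Lipschitz. Hence each $g_t$ is $2\sqrt\ell$-Lipschitz, with values in $[0,\gamma]$.

Put $\tilde\alpha_t=\alpha_t$ where $g_t>0$, and $\tilde\alpha_t=0$ elsewhere. Since $g_t>0$ forces $\nu_t<\gamma$, considering the last such $t$ shows that $\sum_t\tilde\alpha_t^2\le2\gamma^2$ at every point. If $g_t(x)\ge g_t(x')$, then
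$$|\varphi_t(x)-\varphi_t(x')|\le|\alpha_t(x)-\alpha_t(x')|+\frac{2\sqrt\ell\,\Delta}\gamma\,\tilde\alpha_t(x).$$
Otherwise the same bound holds with $\tilde\alpha_t(x')$. So the vector $(\varphi_t)$ changes in norm by at most $\sqrt\ell\Delta+4\sqrt\ell\Delta$. The linear map $(\varphi_t)\mapsto\sum\varphi_t\sigma_te_{j(t)}$ has norm at most $\sqrt\ell$. Therefore $F_i^k$ is 1-Lipschitz.

**Step (iii): the hypotheses of Lemma 3.5.** Let $E_t(x)$ be the event that $c_s(x)>0$ for all $s<t$. If it fails, then $g_t(x)=0$, which gives (a). Given the earlier signs, at most one value of $\sigma_s$ makes $c_s(x)$ positive, which gives (b).

For (c), suppose that $c_t(x)\le\gamma$ for some $t$. Take the first such $t$, and let $i=\omega_t$. Then $\alpha_t=\gamma$, and $g_s=[\gamma-\nu_s]_+$ for $s\le t$. Let $S$ consist of the links $s\le t$ owned by $i$ with $\nu_s\le\gamma/2$. It is an initial segment of the links owned by $i$.

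Either $t\in S$, or the next link $s$ owned by $i$ has $\nu_s>\gamma/2$. In both cases $\sum_{s\in S}\alpha_s^2\ge\gamma^2/4$. Also $\varphi_s\ge\alpha_s/2$ on $S$. Since there is no cancellation in (3.3),
$$r_i(x)\ge\frac12\cdot\frac1{5\ell}\cdot\frac\gamma4=\frac{4^{-\ell}}{120\,\ell}>\frac R\kappa=\varepsilon.$$
Thus an $\varepsilon$-solution has $c_t(x)>\gamma$ for all $t$. This proves (c), and Lemma 3.5 applies. ∎

We now bound $Q_{\rm mon}$ from below. Part 1 adapts the chain of [7] to problems with a common solution.

**Theorem 3.7.** The following hold, even when every $F_i$ has the form $I-P_{S_i}$ with $S_i$ closed and convex.

1. If $\dim H=\infty$, $T=\lfloor(\kappa/12)^{2/3}\rfloor\ge1$ and $N\ge2T$, then $Q_{\rm mon}\ge N(T/30-2)$.
2. If $H=\mathbb R^d$, $\kappa\ge6^d$ and $N\ge2d$, then $Q_{\rm mon}\ge N(d/30-2)$.

*Proof.* In both cases we use distinct owners, a cube $K$, and half-spaces $H_t$ determined by $\sigma_1,\dots,\sigma_t$. Put $F_i^k=I-P_{K\cap H_t}$ if $i=\omega_t$ for some $t\le k$, and $F_i^k=I-P_K$ otherwise.

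Write $\hat x=P_Kx$. If $\hat x\in H_t$, then $P_{K\cap H_t}x=\hat x$. So (a) holds provided that the failure of $E_t(x)$ implies $\hat x\in H_t$. Since $P_K$ is nonexpansive, every $\varepsilon$-solution $x$ satisfies
$$\operatorname{dist}(\hat x,H_t)\le\operatorname{dist}(x,K\cap H_t)\le2\varepsilon\quad\text{for all }t.\tag{3.4}$$

**Case I.** Let $\gamma=1/(4T)$ and choose $n$ with $4e^{-n\gamma^2/8}\le2^{-T}$. Let $K=([-1,1]^n)^T$, and let $\sigma_t$ be uniform on $\{\pm1\}^n$. For $x=(x^{(1)},\dots,x^{(T)})$ put
$$c_0=1,\qquad c_t(x)=\langle\sigma_t,x^{(t)}\rangle/n,\qquad H_t=\{c_{t-1}-c_t\le\gamma\}.$$
The point $(\sigma_1,\dots,\sigma_T)$ is a common solution of norm $R=\sqrt{nT}$.

Let $E_t(x)$ be the event $\max\{|c_{t-1}(\hat x)|,|c_t(\hat x)|\}>\gamma/2$. Then (a) holds. Condition (b) is trivial for $t=k+1$, and follows from Hoeffding's inequality for $t\ge k+2$. The function $c_{t-1}-c_t$ is $\sqrt{2/n}$-Lipschitz. So, for an $\varepsilon$-solution, (3.4) gives
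$$c_{t-1}(\hat x)-c_t(\hat x)\le\gamma+2\sqrt{2T}/\kappa\le2\gamma.$$
Summing over $t$, we get $c_T(\hat x)\ge1/2$. This proves (c).

**Case II.** Let $T=d$ and $K=[-1,1]^d$, and take uniform signs $\sigma_t$. Put
$$c_t(x)=1-\sigma_tx_t,\qquad H_t=\Big\{c_t\le2\sum_{s<t}c_s\Big\}.$$
The point $(\sigma_1,\dots,\sigma_d)$ is a common solution of norm $R=\sqrt d$.

Let $E_t(x)$ be the event that $\sigma_sx_s>0$ for all $s<t$. Then (b) is clear. If $E_t(x)$ fails, then $c_s(\hat x)\ge1$ for some $s<t$. Since all the $c_s$ take values in $[0,2]$ on $K$, we get $\hat x\in H_t$, which gives (a). For an $\varepsilon$-solution, (3.4) gives
$$c_t(\hat x)\le2\sum_{s<t}c_s(\hat x)+4d/\kappa.$$
By induction, $c_t(\hat x)\le3^{t-1}\cdot4d/\kappa<1$ for all $t$. This proves (c).

In both cases Lemma 3.5 completes the proof. ∎

**Corollary 3.8.** There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$, the following hold with absolute implied constants.

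1. If $\dim H=\infty$, then $Q_M=\Theta(N\kappa^2)$ for all $N$, and $Q_{\rm mon}=\Theta(N\kappa^{2/3})$ for $N\ge\kappa^5$.
2. If $H=\mathbb R^d$ and $\kappa\ge d$, then $Q_M=\Theta(Nd\ln\kappa)$ for all $N$.
3. If $H=\mathbb R^d$, $d\ge120$, $\kappa\ge6^d$ and $N\ge(d\ln\kappa)^3$, then $Q_{\rm mon}=\Theta(Nd)$.

*Proof.* The upper bounds are (2.6) and Theorem 3.4. The lower bounds for $Q_{\rm mon}$ are Theorem 3.7. For $Q_M$ we use Theorem 3.6. In part 1, take $\ell=1$ and the largest integer $d<(\kappa/160)^2$. In part 2, take the largest $\ell$ with $40\,\ell\,4^\ell<\sqrt\kappa$. ∎

**Remark 3.9.** 1. Algorithm 1.1, with $\theta_n=0$ and $\rho=2L$, is optimal up to a constant on the problems (3.1) with $C=H$ infinite dimensional, $CS_M\neq\emptyset$ and $\kappa\ge\kappa_0$. Indeed, for $y=y_i(x)$ we have
$$\langle F_i(y),x-y\rangle\ge Lr_i(x)^2,\qquad\|F_i(y)\|\le3Lr_i(x).$$
So the linesearch of [4] accepts its first trial. The resulting half-space $\{q:\langle F_i(y),q-y\rangle\le0\}$ contains $p$ and has distance at least $r_i(x)/3$ from $x$. By (2.1), at most $9\kappa^2$ iterates fail to be $\varepsilon$-solutions, and each iteration costs $2N$ queries.

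2. If $N\ge2d\ell$, the proof of Theorem 3.6 also works with distinct owners. Each $F_i$ is then a nonnegative function times a fixed vector, and so is quasimonotone. Hence quasimonotonicity cannot replace (B3) in Theorem 3.4.

Randomization is also necessary in Theorem 3.4(1). We show this with the adversary of Woodworth and Srebro [17].

**Proposition 3.10.** Let $\dim H=\infty$, $N\ge4$ and $T=\lfloor\kappa/8\rfloor\ge1$. A deterministic algorithm that finds an $\varepsilon$-solution of every monotone instance needs more than $\lfloor N/4\rfloor(T-1)$ queries in the worst case.

*Proof.* Put $n=\lfloor N/4\rfloor\ge N/7$, and suppose that the algorithm makes $n(T-1)$ queries. Group them into rounds $1,\dots,T-1$ of $n$ queries each. Regard the output $\hat x$ as the only query of round $T$, with an arbitrary index.

After round $t$, choose a unit vector $v_t$ orthogonal to all query points so far and to $v_1,\dots,v_{t-1}$. Choose also a set $J_t$ of $n$ indices $i\equiv t\pmod2$ that were not queried in round $t$. Put
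$$c_1(x)=\frac R{\sqrt T}-\langle v_1,x\rangle,\qquad c_t(x)=\frac{\langle v_{t-1}-v_t,x\rangle}{\sqrt2}\ \ (t\ge2),\qquad F_i=\sum_{t:\,i\in J_t}c_t\nabla c_t.$$
The gradients in each sum are orthonormal, so $F_i$ is monotone and 1-Lipschitz. All $F_i$ vanish at $RT^{-1/2}\sum_tv_t$, which has norm $R$.

For a query $(i,x)$ of round $t$ we have $i\notin J_t$, and $c_s(x)=0$ for $s>t$. Its answer therefore depends only on earlier choices, so the construction is consistent.

Finally, $c_1(\hat x)+\sqrt2\sum_{t\ge2}c_t(\hat x)=R/\sqrt T$. By the Cauchy–Schwarz inequality,
$$\sum_i\|F_i(\hat x)\|^2=n\sum_tc_t(\hat x)^2\ge\frac{NR^2}{14T^2}.$$
Hence $r_i(\hat x)>R/(8T)\ge\varepsilon$ for some $i$. ∎

## 4. Application to Signal Recovery

The experiments in [4] seek one signal $x\in\mathbb R^d$ that solves several LASSO problems
$$\min_x\ \tfrac12\|A_ix-t_i\|^2+\lambda_i\|x\|_1,\qquad i=1,\dots,N.\tag{4.1}$$
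These correspond to the bifunctions
$$f_i(x,y)=\langle A_i^{\mathsf T}(A_ix-t_i),y-x\rangle+\lambda_i\|y\|_1-\lambda_i\|x\|_1,$$
which satisfy (B1)–(B3) with $L=\max_i\|A_i\|^2$. A query takes one product with $A_i$ and one with $A_i^{\mathsf T}$. The residual $r_i(x)$ is the length of a proximal gradient step with step size $1/(2L)$.

Suppose that the problems (4.1) have a common minimizer within $R$ of $x_0$. This is a real restriction, which noisy data need not satisfy. For $N\ge\kappa^5$, Theorem 3.4 then makes all $N$ residuals at most $\varepsilon$, with any fixed probability below one, using $O(\kappa^{2/3})$ products per matrix on average. The guarantee (2.6) for repeated sweeps with Rule P is $O(\kappa^2)$ per matrix. No optimal values, error bounds or rank conditions are needed. These are bounds on queries only, and we make no claim about running time.

## 5. Conclusion

We studied how often a method for the common equilibrium problem must consult its bifunctions, under a Lipschitz-type condition. With only a common Minty solution, a full sweep in every iteration is optimal up to a constant in the ranges of Corollary 3.8. For sufficiently many monotone bifunctions, $O(\kappa^{2/3})$ sweeps suffice in any Hilbert space and $d+2$ sweeps suffice in $\mathbb R^d$, and both orders are optimal in the stated ranges. We have not determined the monotone complexity for small $N$, the exact deterministic complexity, or the complexity for pseudomonotone bifunctions.
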